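# Sharp Weighted Kmeans Bounds for Nyström Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nyström kernel machine pays one kernel evaluation per landmark point at prediction time, so we want to know how accurate it can be with few landmarks. Hsieh, Si and Dhillon bounded the model error $\|\bar\alpha-\alpha^*\|$ by the square root of a weighted kmeans objective, times a factor that grows with the inverse of the landmark kernel matrix. In this paper, we give a sharp form of their theorem. First, we show that two landmarks per cluster can replace the center together with all $d$ derivative features there. Second, we prove that for smooth kernels, $2k+2m$ landmarks give a ridge regression error of order
$$\frac{1}{\lambda(m+1)}\Big(\sum_i r_i^4\Big)^{1/2}\sum_i|\alpha_i^*|\,r_i^2,$$
where $r_i$ is the distance from the $i$-th sample to the nearest of $k$ centers. This bound contains no inverse matrix and no dimension factor, and it is of fourth order in the cluster radius, where the original is of first order. We extend it to every order of smoothness and to the decision function of kernel SVM. For the Gaussian kernel in high dimension, we prove a matching lower bound that holds for all landmarks in $\mathbb R^d$. We also prove that, in the same setting, kmeans, weighted kmeans and every column selection method are limited to second order.

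## 1 Introduction

The Nyström method replaces a kernel expansion over $n$ training samples by an expansion over a few landmark points. Most analyses judge the landmarks by how well they approximate the whole kernel matrix. For prediction, however, only one trained model has to be preserved.

Hsieh, Si and Dhillon [13] turned this observation into a theorem. Let $\alpha^*$ be the kernel ridge regression solution with parameter $\lambda$, and let $\bar\alpha$ be the solution with $k$ landmarks. Suppose the kernel is bounded by $\kappa$ and satisfies
$$(K(a,b)-K(a',b'))^2\le C_K(\|a-a'\|^2+\|b-b'\|^2).\tag{1}$$
Their Theorems 1 and 3 give
$$\|\bar\alpha-\alpha^*\|\le \frac{n\,(1+\|W^\dagger\|\sqrt{k\kappa})\sqrt{C_K}}{\lambda}\Big(\sum_i(\alpha_i^*)^2r_i^2\Big)^{1/2},\tag{2}$$
where $W$ is the kernel matrix of the landmarks and $r_i$ is the distance from $x_i$ to the nearest landmark.

In this paper, we improve (2) through the following results:

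1. We show that a model trained on all Taylor features of degree $\ell\ge1$ at $k$ centers is reproduced, to any accuracy, by an ordinary Nyström model with $O_\ell(kd^{\ell-1})$ landmarks. For $\ell=1$, $2k$ landmarks suffice.
2. We bound the model error by a product of two clustering objectives. The factor $\|W^\dagger\|$ disappears, the order in the cluster radius rises from $1$ to $2s$ for a feature map of smoothness $s$, and $2m$ additional landmarks divide the bound by $m+1$.
3. We prove that the new bound is optimal for the Gaussian kernel at every integer order $s\ge2$. Column selection and the existing kmeans rules cannot attain it with the same number of landmarks.

Table 1 compares the bounds.

**Table 1:** Bounds on $\|\bar\alpha-\alpha^*\|/\|\alpha^*\|$ for $K(x,x')=e^{-\gamma\|x-x'\|^2}$ when all $r_i\le r$. Entries are in units of $n/\lambda$, up to constants depending only on $s$. The last column refers to the ranges of dimension in Section 6.

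| Analysis | Landmarks | Bound | Optimal among |
|---|---|---|---|
| Weighted kmeans [13] | $k$ | $(1+\lVert W^\dagger\rVert\sqrt k)(\gamma r^2)^{1/2}$ | |
| Feature space quantization [7, 18] | $k$ | $\gamma r^2$ | |
| Theorem 1, $s=1$ | $k+2m$ | $\gamma r^2/(m+1)$ | conventional rules (Theorem 4) |
| **Theorem 1, $s=2$** | $2k+2m$ | $(\gamma r^2)^2/(m+1)$ | all landmarks (Theorem 3) |
| **Theorem 1, $s\ge3$** | $O_s(kd^{s-2})+2m$ | $(\gamma r^2)^s/(m+1)$ | all landmarks (Theorem 3) |

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 converts Taylor features into landmarks, Section 5 states the upper bounds, and Section 6 states the lower bounds. All proofs are in the Appendix.

## 2 Related Work

The closest work falls into four groups.

**Approximating the Kernel Matrix.** Kmeans landmarks were analyzed in [27]. Oglic and Gärtner [18] related the matrix error to quantization in feature space, which avoids $W^\dagger$. A matrix bound gives a model bound through the standard inequality $\|\bar\alpha-\alpha^*\|\le\|G-\bar G\|\|\alpha^*\|/\lambda$; see [7]. Ridge leverage score sampling [2, 17] achieves $\|G-\bar G\|\le t$ with a number of columns within a logarithmic factor of the effective dimension $d_{\rm eff}(t)=\operatorname{tr}G(G+tI)^{-1}$. Randomly pivoted Cholesky [6] and determinantal sampling have strong trace error guarantees, surveyed in [9]. Recently, [20] optimized off-data landmarks to align with the leading eigenspace. None of these rules uses the labels.

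**Using the Model.** Besides weighted kmeans [13], there are supervised rules for choosing training samples [1, 12]. Theorem 4 applies to landmarks chosen by these rules and by those of the first group. Reduced set methods [4] and pseudo-input methods [22] move the landmarks by nonconvex optimization. We know of no guarantee like Theorem 1 for them, and Theorem 3 limits what they can achieve.

**Derivative Features.** The improved fast Gauss transform [26] expands a kernel sum around cluster centers. Directional derivatives are used to compress Gaussian processes with gradient observations in [19, 21]. In two-layer networks, tangent features fit one more polynomial degree than random features [10]. Our limit of coalescing landmarks follows the idea of least interpolation [8]. The additional point we need is that the model retrained on these landmarks inherits the guarantee of the full Taylor space.

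**Proof Techniques.** Lemma 2 uses the barrier method of [23], and spectral column selection bounds of this type are known [3, 5]. Sparsifying the residuals left by a clustering is due to Makovoz [16]. Bounding a weak norm by a product of two approximation errors is the Aubin–Nitsche idea from finite elements. Our lower bounds combine parity functions, a standard hard case for linear methods [14], with the sign counting method of Warren [25] and Maiorov [15].

## 3 Background

**Kernel Machines.** Let $K$ be a positive semidefinite kernel on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=K(\cdot,x)$. For samples $\{(x_i,y_i)\}_{i=1}^n$, write $\Phi c=\sum_ic_i\phi(x_i)$ and $G=\Phi^*\Phi$. Let $e$ be the all-ones vector.

Kernel ridge regression has solution $\alpha^*=(G+\lambda I)^{-1}y$ and decision function $w^*=\Phi\alpha^*$.

For kernel SVM, $y_i\in\{\pm1\}$ and $\alpha^*$ minimizes $\frac12\alpha^TQ\alpha-e^T\alpha$ over $0\le\alpha\le C$, where $Q_{ij}=y_iy_jG_{ij}$. The decision function $w^*=\sum_i\alpha_i^*y_i\phi(x_i)$ is the unique minimizer of
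$$F(w)=\tfrac12\|w\|^2+C\sum_i\max\{0,1-y_iw(x_i)\}.$$

**Nyström Approximation.** For a finite-dimensional subspace $V\subseteq\mathcal H$, let $P_V$ be the orthogonal projector and $G_V=\Phi^*P_V\Phi$. Training with $G_V$ in place of $G$ restricts the primal problem to $V$. For ridge regression this gives
$$\alpha_V=(G_V+\lambda I)^{-1}y,\qquad w_V=P_V\Phi\alpha_V.$$
The Nyström method with landmark set $Z$ is the case $V=V_Z:=\operatorname{span}\{\phi(z):z\in Z\}$, where $\bar G=G_{V_Z}=K_{XZ}W^\dagger K_{ZX}$. We denote its solution by $\bar\alpha$ and its decision function by $\bar w$. At every test point, $|\bar w(x)-w^*(x)|\le\sqrt{K(x,x)}\,\|\bar w-w^*\|$.

**Clustering Objectives.** Given distinct centers $u_1,\dots,u_k$, put $r_i=\min_j\|x_i-u_j\|$ and
$$D_s(c)=\sum_i|c_i|\,r_i^s.$$
Thus $D_2(e)$ is the kmeans objective, and $D_2(\alpha^*)$ is the kmeans objective with weights $|\alpha_i^*|$.

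**Smooth Kernels.** Let $s>0$ and $\ell=\lceil s\rceil-1$. We call $K$ *$(s,M)$-smooth* if $\phi$ is $\ell$ times continuously differentiable and
$$\Big\|\phi(u+z)-\sum_{|\beta|\le\ell}\frac{z^\beta}{\beta!}\,\partial^\beta\phi(u)\Big\|\le M\|z\|^s\quad\text{for all }u,z.\tag{3}$$
When $\ell\ge2$, we also require the vectors $\partial^\beta\phi(u_j)$, $|\beta|\le\ell-1$, to be linearly independent for distinct centers. Appendix 7.1 verifies two examples:

- Every kernel satisfying (1) is $(\frac12,M)$-smooth with $M^2=2\sqrt{C_K}$.
- The Gaussian kernel is $(s,M_s)$-smooth for every integer $s\ge1$, with $M_s^2=(2\gamma)^s(2s-1)!!/(s!)^2$. In particular, $M_1^2=2\gamma$ and $M_2^2=3\gamma^2$ in every dimension.

## 4 Landmark Points that Replace Taylor Features

By (3), the Taylor space
$$\mathcal T=\operatorname{span}\{\partial^\beta\phi(u_j):|\beta|\le\ell,\ j\le k\}$$
approximates $\phi(x_i)$ within $Mr_i^s$. Already for $\ell=1$ its dimension can be $k(d+1)$, so spanning it with landmarks would make prediction expensive.

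A trained model uses only a small part of this space. For $\ell=1$, each element of $\mathcal T$ has the form $\sum_j\big(a_j\phi(u_j)+\partial_{b_j}\phi(u_j)\big)$, with a single direction $b_j$ per cluster. The two landmarks $u_j$ and $u_j+tb_j$ reproduce the $j$-th term as $t\to0$. For general $\ell$, the number of landmarks we need per cluster is
$$\nu=1\ \ (\ell=0),\qquad \nu=(\ell+1)\binom{d+\ell-1}{\ell-1}\ \ (\ell\ge1).$$
In particular, $\nu=2$ when $1<s\le2$.

**Lemma 1.** *Let $K$ be $(s,M)$-smooth, let $S\subseteq\{1,\dots,n\}$, and let $V=\mathcal T+\operatorname{span}\{\phi(x_i):i\in S\}$. For every $v\in V$ there are a subspace $V_0$ with $v\in V_0\subseteq V$ and landmark sets $Z_t$ with $|Z_t|\le\nu k+|S|$ such that $\|P_{V_{Z_t}}-P_{V_0}\|\to0$ as $t\to0$.*

The proof is in Appendix 7.2. Both inclusions matter. If $v$ is the model trained on $V$, then it is also the optimal model in $V_0$, so retraining on $Z_t$ recovers it in the limit.

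We choose the set $S$ to reduce the residuals left by $\mathcal T$. For vectors $a_1,\dots,a_n$ with Gram matrix $A$, let $A/S$ be the Gram matrix of their components orthogonal to $\operatorname{span}\{a_i:i\in S\}$.

**Lemma 2.** *Let $m\ge0$ be an integer. Each of the following holds for some $S$ with $|S|\le m$.*

*(i) $\|A/S\|\le\operatorname{tr}A/(m+1)$.*

*(ii) Given $t>0$ with $\operatorname{tr}A(A+tI)^{-1}\le(m+1)/2$, we have $\|A/S\|\le t$.*

*(iii) Given $c\in\mathbb R^n$, we have $z^T(A/S)z\le(\sum_i|c_i|\|a_i\|)^2/(m+1)$ for every $z$ with $|z_i|\le|c_i|$ for all $i$.*

The proof is in Appendix 7.3. Algorithm 1 summarizes the construction for $s=2$.

> **Algorithm 1: Landmarks for kernel ridge regression ($s=2$)**
>
> **Input:** centers $u_1,\dots,u_k$, an integer $m\ge0$, and the weights $|\alpha_i^*|$ (unused if $m=0$).
>
> 1. Form the Gram matrix $A$ of the residuals $(I-P_{\mathcal T})\phi(x_i)$.
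> 2. Choose $S_1$ by the better of Lemma 2(i) and (ii). Choose $S_2$ by Lemma 2(iii) with $c=\alpha^*$. Put $S=S_1\cup S_2$.
> 3. Train on $V$ to obtain $w_V=\sum_j\big(a_j\phi(u_j)+\partial_{b_j}\phi(u_j)\big)+\sum_{i\in S}c_i\phi(x_i)$.
> 4. For small $t$, return the points $u_j$, $u_j+tb_j$ and $x_i$ ($i\in S$), omitting redundant ones as in Appendix 7.2.

A small $t$ makes $W$ ill conditioned. In an implementation one can instead evaluate the limit directly. For the Gaussian kernel it is
$$w_V(x)=\sum_j\big(a_j+2\gamma\,b_j^T(x-u_j)\big)K(x,u_j)+\sum_{i\in S}c_iK(x,x_i),$$
which takes $O((k+m)d)$ operations.

## 5 Model Error Bounds from Weighted Kmeans

We now state the main result.

**Theorem 1.** *Let $K$ be $(s,M)$-smooth. For any centers $u_1,\dots,u_k$, any integer $m\ge0$ and any $\eta>0$, there is a set of at most $\nu k+2m$ landmarks for which Nyström kernel ridge regression satisfies*
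$$\|\bar\alpha-\alpha^*\|\le\frac{M^2}{\lambda(m+1)}\sqrt{D_{2s}(e)}\;D_s(\alpha^*)+\eta.\tag{4}$$
*More precisely, let $t_m=\inf\{t>0:d_{\rm eff}(t)\le(m+1)/2\}$ and*
$$\tau=\min\Big\{\frac{M^2D_{2s}(e)}{m+1},\ \frac{\operatorname{tr}G}{m+1},\ t_m\Big\},\qquad \varepsilon=\min\Big\{\frac{MD_s(\alpha^*)}{\sqrt{m+1}},\ \sqrt\tau\,\|\alpha^*\|\Big\}.$$
*Then the same landmarks satisfy*
$$\|\bar\alpha-\alpha^*\|\le\frac{\sqrt\tau\,\varepsilon}{\lambda}+\eta,\qquad\|\bar w-w^*\|\le\varepsilon\sqrt{1+\frac{\tau}{4\lambda}}+\eta.\tag{5}$$
*If $s\le1$, we may take $\eta=0$, and the landmarks are the centers and at most $2m$ training samples.*

For kernel SVM, the dual solution with a low-rank kernel need not be unique, and the bound on it in [13] contains an implicit problem-dependent constant. We bound the decision function instead, with explicit constants.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a set of at most $\nu k+2m$ landmarks for which Nyström kernel SVM satisfies*
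$$\tfrac12\|\bar w-w^*\|^2\le F(\bar w)-F(w^*)\le\frac{CM^2}{m+1}\,D_s(e)\,D_s(\alpha^*)+\eta.\tag{6}$$

The proofs are in Appendices 7.4 and 7.5. We compare these results with earlier bounds in four settings.

**The Same Landmarks.** For the Gaussian kernel with $s=1$, (5) and Cauchy–Schwarz give
$$\|\bar\alpha-\alpha^*\|\le\frac{n\sqrt{2\gamma}}{\lambda(m+1)}\Big(\sum_i(\alpha_i^*)^2r_i^2\Big)^{1/2}.$$
With $m=0$ the landmarks are exactly those of (2). This bound is at most (2) on every input, since $\|W^\dagger\|\ge1$ and $C_K\ge2\gamma\exp(-1)$.

**The Same Hypothesis.** Assume only (1), and suppose all $r_i\le r$. Taking $s=\frac12$ bounds the relative error by $2n\sqrt{C_K}\,r/(\lambda(m+1))$. The factor $1+\|W^\dagger\|\sqrt{k\kappa}$ in (2) has become $2/(m+1)$.

**Smooth Kernels.** For the Gaussian kernel with $s=2$, we obtain with $2k+2m$ landmarks
$$\|\bar\alpha-\alpha^*\|\le\frac{3\gamma^2}{\lambda(m+1)}\Big(\sum_ir_i^4\Big)^{1/2}\sum_i|\alpha_i^*|\,r_i^2+\eta.$$
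The weighted kmeans objective now appears without a square root, and its weights are $|\alpha_i^*|$ rather than $(\alpha_i^*)^2$. For SVM, the objective gap is bounded by the product of the ordinary and weighted kmeans objectives, times $3C\gamma^2/(m+1)$. The higher order helps when the clusters are small relative to the bandwidth.

**Spectral Guarantees.** Inequality (5) implies $\|\bar\alpha-\alpha^*\|\le t_m\|\alpha^*\|/\lambda+\eta$. The construction therefore keeps the effective dimension guarantee of column sampling even when the data do not cluster.

## 6 Lower Bounds and Comparison with Other Methods

In this section $K$ is the Gaussian kernel and $0<\gamma r^2\le1$. For positive integers $q$ and $J$, define
$$\mu(q,J)=\frac nJ\,\exp(-2\gamma r^2)\sinh^q(2\gamma r^2/q)=\Theta_q\big(n(\gamma r^2)^q/J\big).$$
Both lower bounds have the form
$$\|\bar\alpha-\alpha^*\|\ge\frac{\mu}{8(\lambda+\mu)}\|\alpha^*\|\quad\text{for ridge regression with }\lambda>0,\tag{7}$$
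$$\|\bar w-w^*\|^2\ge\frac{C^2n\mu}{8}\quad\text{for SVM with }0<C\le1/\mu.\tag{8}$$

### 6.1 Arbitrary landmark points

**Theorem 3.** *Let $s\ge2$ and $N\ge1$ be integers with $J:=120sN\le\binom{\lfloor d/2\rfloor}{s-1}$, and let $n$ be a multiple of $2^sJ$. There are $n$ samples of norm $r$ with labels $\pm1$ such that every set of at most $N$ landmarks in $\mathbb R^d$ satisfies (7) and (8) with $\mu=\mu(s,J)$.*

The proof is in Appendix 7.7. To compare with Theorem 1, take any $k$ centers that include the origin, suppose $N\ge2\nu k$, and put $m=\lfloor N/4\rfloor$. Then all $r_i\le r$, and for $\lambda\ge\mu$, (4) and (7) give
$$\inf_{|Z|\le N}\frac{\|\bar\alpha-\alpha^*\|}{\|\alpha^*\|}=\Theta_s\Big(\frac{n(\gamma r^2)^s}{\lambda N}\Big)$$
on this dataset. For $\lambda<\mu$, the relative error is at least $1/16$ whatever the landmarks. Similarly, (6) and (8) match at $\Theta_s(C^2n^2(\gamma r^2)^s/N)$.

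For a single cluster, this determines the worst-case error for all budgets between constant multiples of $d^{s-2}$ and $d^{s-1}$. It has two further consequences. Fourth order is the best possible with a number of landmarks independent of $d$. Also, applying Theorem 3 at order $s-1$ shows that the power $d^{s-2}$ in $\nu$ cannot be lowered for $s\ge3$.

### 6.2 Column selection and kmeans rules

Call a possibly randomized rule *conventional with budget $N$* if its landmarks consist of:

- at most $N$ points of $\mathbb R^d$ that depend on the labels only through the magnitudes $|\alpha_i^*|$, and
- at most $N$ training samples, chosen in any way.

This class contains kmeans, the weighted kmeans rule of [13], all label-free landmark optimization, all supervised or unsupervised column selection, and unions of such landmark sets within the budget.

**Theorem 4.** *Let $q,N\ge1$ be integers with $J:=200N\le\binom dq$, let $n$ be a multiple of $2^qJ$, and put $\mu=\mu(q,J)$. There are $n$ samples of norm $r$ with the following property. For each $\lambda>0$ and each conventional rule with budget $N$, some $\pm1$ labeling makes (7) hold with probability at least $1-\exp(-3N)$. The same is true of (8) for each $0<C\le1/\mu$.*

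The proof is in Appendix 7.8. Theorem 1 with $s=q+1$ applies to the same data once $N\ge2\nu=O_q(d^{q-1})$. With the same number of landmarks and $\lambda\ge\mu$, its error is $O_q(\gamma r^2)$ times that of the conventional rule.

For example, take $q=1$, $d=200N$ and $\lambda=\mu$. A conventional rule with budget $d/200$ then has relative error at least $1/16$ with high probability. Algorithm 1 with two landmarks has relative error at most $12d\gamma r^2$, which tends to zero with $r$.

## 7 Appendix

Throughout, $\mathrm e$ denotes Euler's number.

### 7.1 Smoothness of the Examples

Under (1),
$$\|\phi(x)-\phi(u)\|^2=[K(x,x)-K(x,u)]+[K(u,u)-K(u,x)]\le2\sqrt{C_K}\,\|x-u\|.$$

For the Gaussian kernel, $\phi(x)\mapsto\exp(i\omega^Tx)$ extends to an isometry of $\mathcal H$ into $L^2$ of the law $\omega\sim N(0,2\gamma I)$. All moments of $\omega$ are finite, so $\phi$ is infinitely differentiable. The remainder of the Taylor polynomial of degree $s-1$ is pointwise at most $|\omega^Tz|^s/s!$, and
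$$\mathbb E(\omega^Tz)^{2s}=(2\gamma)^s(2s-1)!!\,\|z\|^{2s}.$$
This proves (3). A linear relation among derivatives at distinct centers would give $\sum_jp_j(i\omega)\exp(i\omega^Tu_j)\equiv0$ for polynomials $p_j$. Linear independence of exponential polynomials forces every $p_j$ to vanish.

### 7.2 Proof of Lemma 1

If $\ell=0$, then $V$ is itself spanned by $k+|S|$ landmarks, and we take $V_0=V$. Assume $\ell\ge1$.

Let $\Pi_a$ be the space of polynomials on $\mathbb R^d$ of degree at most $a$. The set $B=\{b\in\mathbb Z_{\ge0}^d:|b|\le\ell-1\}$ has $\binom{d+\ell-1}{\ell-1}$ points and admits unique interpolation from $\Pi_{\ell-1}$. Let $\{L_b\}_{b\in B}$ be its Lagrange polynomials.

*Step 1: every linear functional on $\Pi_\ell$ is a combination of evaluations on $B$ and at $\ell|B|$ or fewer other points.*

Suppose $p\in\Pi_\ell$ and its gradient vanish on $B$. Each partial derivative lies in $\Pi_{\ell-1}$, so it vanishes identically, and hence $p=0$. Values and gradients on $B$ therefore span the dual of $\Pi_\ell$. Every functional can thus be written as
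$$p\mapsto\sum_{b\in B}\big(c_b\,p(b)+g_b^T\nabla p(b)\big).$$
The polynomial $t\mapsto p(b+tg_b)$ has degree at most $\ell$, so its derivative at $0$ is a fixed combination of its values at $t=0,1,\dots,\ell$. This proves the claim.

*Step 2: two limits.*

Fix a center $u$, and put
$$H_u(z)=\sum_{|\beta|=\ell}\frac{z^\beta}{\beta!}\partial^\beta\phi(u),\qquad h_u(z)=H_u(z)-\sum_{b\in B}L_b(z)H_u(b)\in\mathcal T.$$
We substitute the expansion (3), using $s>\ell$ and the identity $\sum_bL_b(z)b^\beta=z^\beta$ for $|\beta|\le\ell-1$. As $t\downarrow0$,
$$t^{-|\beta|}\sum_b\partial^\beta L_b(0)\,\phi(u+tb)\to\partial^\beta\phi(u)\qquad(|\beta|\le\ell-1),\tag{9}$$
$$t^{-\ell}\Big(\phi(u+tz)-\sum_bL_b(z)\phi(u+tb)\Big)\to h_u(z).\tag{10}$$
The matrix $(\partial^\beta L_b(0))_{\beta,b}$ is invertible. Hence the left sides of (9) span exactly $\operatorname{span}\{\phi(u+tb):b\in B\}$.

The vector-valued polynomial $h_u$ vanishes on $B$ and satisfies $\partial^\beta h_u(0)=\partial^\beta\phi(u)$ for $|\beta|=\ell$. Any given combination of the order-$\ell$ derivatives at $u$ is thus a linear functional on $\Pi_\ell$ applied to $h_u$. By Step 1, it lies in the span of at most $\ell|B|$ vectors $h_u(z)$.

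*Step 3: the landmarks.*

Expand $v$ in the generators of $V$. Apply Step 2 to its order-$\ell$ part at each $u_j$, obtaining sets $B_j$ with $|B_j|\le\ell|B|$. Let $V_0$ be spanned by

- (a) $\partial^\beta\phi(u_j)$ for $j\le k$ and $|\beta|\le\ell-1$;
- (b) $h_{u_j}(z)$ for $j\le k$ and $z\in B_j$;
- (c) $\phi(x_i)$ for $i\in S$.

Then $v\in V_0\subseteq V$.

If $\ell\ge2$, the vectors (a) are independent by assumption. If $\ell=1$, the left sides of (9) are the vectors $\phi(u_j)$ themselves, so we can pass to an independent subfamily without changing their span for any $t$. In either case, extend this family to a basis of $V_0$ using vectors from (b) and (c).

Let $Z_t$ consist of all points $u_j+tb$ with $b\in B$, the point $u_j+tz$ for each retained vector of type (b), and the point $x_i$ for each retained vector of type (c). Then $|Z_t|\le k(\ell+1)|B|+|S|=\nu k+|S|$.

By (9) and (10), $V_{Z_t}$ is exactly the range of an operator $R_t$ whose columns converge to the chosen basis of $V_0$. The limit has independent columns, so $P_{V_{Z_t}}=R_t(R_t^*R_t)^{-1}R_t^*\to P_{V_0}$. ∎

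### 7.3 Proof of Lemma 2

If $m\ge n$, take all indices. Assume $m<n$. We first prove the following claim.

*Claim. Every $n\times n$ matrix $B\succ0$ has a principal submatrix of size $n-m$ whose smallest eigenvalue is at least $(m+1)/\operatorname{tr}B^{-1}$.*

Put $\psi=\operatorname{tr}B^{-1}$ and fix $0<\delta<1/\psi$. Suppose $B'\succ0$ has size at least two and $\operatorname{tr}B'^{-1}\le\psi$. Then $B'\succeq I/\psi$, so $T=(B'-\delta I)^{-1}\succ0$. Let $t_j$ be the eigenvalues of $T$, and let $\bar t=\operatorname{tr}T^2/\operatorname{tr}T$. Jensen's inequality with weights $t_j/\operatorname{tr}T$ gives
$$\psi\ge\sum_j\frac{t_j}{1+\delta t_j}\ge\frac{\operatorname{tr}T}{1+\delta\bar t},$$
so $\operatorname{tr}T\le\psi+\bar t$.

Some index $i$ has $(T^2)_{ii}/T_{ii}\ge\bar t$. Delete row and column $i$ from $B'-\delta I$. By the Schur complement formula, the inverse of the remaining matrix has trace $\operatorname{tr}T-(T^2)_{ii}/T_{ii}\le\psi$.

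Starting from $B$ and repeating this step $m$ times gives a principal submatrix $B''$ of $B$ with $B''-m\delta I\succeq I/\psi$. There are finitely many submatrices, so letting $\delta\uparrow1/\psi$ proves the claim.

*Parts (i) and (ii).* We have
$$z^T(A/S)z=\min_{\operatorname{supp}z'\subseteq S}(z+z')^TA(z+z').$$
Thus $A/S$ increases with $A$ and decreases as $S$ grows. For $A_\zeta=A+\zeta I$ with $\zeta>0$, the only nonzero block of $A_\zeta/S$ is the inverse of $(A_\zeta^{-1})_{S^c,S^c}$. Applying the claim to $B=A_\zeta^{-1}$ and letting $\zeta\downarrow0$ proves (i).

For (ii), apply the claim to $B=A_\zeta^{-1}+I/t$. Here $\operatorname{tr}B^{-1}=td_\zeta$, where $d_\zeta=\operatorname{tr}A_\zeta(A_\zeta+tI)^{-1}$. We obtain a set $S$ with
$$\lambda_{\min}\big((A_\zeta^{-1})_{S^c,S^c}\big)\ge\frac1t\Big(\frac{m+1}{d_\zeta}-1\Big).$$
The lower limit of the right side as $\zeta\downarrow0$ is at least $1/t$, which proves (ii).

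*Part (iii).* Indices with $|c_i|\|a_i\|=0$ contribute nothing, so discard them. Put $\Sigma=\sum_i|c_i|\|a_i\|$ and $a_i'=(|c_i|/\|a_i\|)^{1/2}a_i$. The Gram matrix of the $a_i'$ has trace $\Sigma$. If all $|z_i|\le|c_i|$, then $\sum_iz_ia_i=\sum_iz_i'a_i'$ with $\|z'\|^2\le\Sigma$. Part (i) applied to the $a_i'$ gives the bound $\Sigma^2/(m+1)$. ∎

### 7.4 Proof of Theorem 1

Let $A$ be the Gram matrix of $a_i=(I-P_{\mathcal T})\phi(x_i)$. By (3), $\|a_i\|\le Mr_i^s$. Also $A\preceq G$, so $\operatorname{tr}A\le\operatorname{tr}G$ and $\operatorname{tr}A(A+tI)^{-1}\le d_{\rm eff}(t)$.

By Lemma 2(i) and (ii), some set $S_1$ of size at most $m$ has $\|A/S_1\|\le\tau$. Choose $S_2$ by Lemma 2(iii) with $c=\alpha^*$. Let $S=S_1\cup S_2$, and define $V$ as in Lemma 1. The matrix $E=G-G_V=A/S$ is positive semidefinite and lies below both $A/S_1$ and $A/S_2$. Therefore
$$\|E\|\le\tau,\qquad\|(I-P_V)w^*\|^2=\alpha^{*T}E\alpha^*\le\varepsilon^2,\qquad\|E\alpha^*\|^2\le\|E\|\,\alpha^{*T}E\alpha^*\le\tau\varepsilon^2.$$

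*The model on $V$.* Subtracting the two linear systems gives
$$\alpha_V-\alpha^*=(G_V+\lambda I)^{-1}E\alpha^*.\tag{11}$$
Hence $\|\alpha_V-\alpha^*\|\le\sqrt\tau\,\varepsilon/\lambda$. Next,
$$w_V-w^*=P_V\Phi(\alpha_V-\alpha^*)-(I-P_V)w^*$$
is an orthogonal decomposition. Since $x/(x+\lambda)^2\le1/(4\lambda)$ for $x\ge0$, (11) gives
$$\|w_V-w^*\|^2\le\frac{\|E\alpha^*\|^2}{4\lambda}+\varepsilon^2\le\varepsilon^2\Big(1+\frac\tau{4\lambda}\Big).$$

*Passing to landmarks.* Apply Lemma 1 with $v=w_V$. Since $w_V\in V_0\subseteq V$,
$$P_{V_0}\Phi\alpha_V=P_{V_0}P_V\Phi\alpha_V=w_V.$$
Thus $G_{V_0}\alpha_V=\Phi^*w_V=G_V\alpha_V$, and so $(G_{V_0}+\lambda I)\alpha_V=y$. This shows $\alpha_{V_0}=\alpha_V$ and $w_{V_0}=w_V$.

The solution and the decision function depend continuously on the projector. The Nyström models for $Z_t$ therefore converge to $(\alpha_V,w_V)$, and a sufficiently small $t$ gives (5). Taking the first entry of each minimum gives (4). If $s\le1$, then $V$ is already a landmark space and no limit is needed. ∎

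### 7.5 Proof of Theorem 2

Use the residuals $a_i$ of Appendix 7.4. Apply Lemma 2(iii) once with $c=e$ and once with $c=\alpha^*$. Let $S$ be the union of the two sets, and define $V$ as in Lemma 1.

Put $g=(I-P_V)w^*$ and $\sigma_i=\operatorname{sign}g(x_i)$. Then
$$\sum_i|g(x_i)|=\langle g,(I-P_V)\Phi\sigma\rangle\le\frac{MD_s(\alpha^*)}{\sqrt{m+1}}\cdot\frac{MD_s(e)}{\sqrt{m+1}}.$$
Let $v=P_Vw^*$. Since $\|v\|\le\|w^*\|$ and the hinge loss is 1-Lipschitz,
$$F(v)\le F(w^*)+C\sum_i|g(x_i)|.$$
Apply Lemma 1 to $v$. The model trained on $Z_t$ satisfies $F(\bar w)\le F(P_{V_{Z_t}}v)$, and the right side tends to $F(v)$. This proves the second inequality of (6). The first follows from the 1-strong convexity of $F$. ∎

### 7.6 Datasets for the Lower Bounds

For each $j\le J$, take orthonormal vectors $v_{j1},\dots,v_{jq}\in\mathbb R^d$ and a sign $\epsilon_j$. Assume that for any $j\ne j'$, some $v_{ja}$ is orthogonal to all of $v_{j'1},\dots,v_{j'q}$. *Cube $j$* consists of the labeled points
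$$x_{j,\sigma}=\frac r{\sqrt q}\sum_{a=1}^q\sigma_av_{ja},\qquad y_{j,\sigma}=\epsilon_j\prod_{a=1}^q\sigma_a,\qquad\sigma\in\{\pm1\}^q,$$
each repeated $n/(2^qJ)$ times. Put $f=\Phi y$, $\theta=2\gamma r^2/q$, $\mu=\mu(q,J)$ and $\mu_0=\frac nJ\mathrm e^{-2\gamma r^2}\theta^q$.

For $q$-element sets $A\subseteq\{1,\dots,d\}$, the functions
$$\psi_A(x)=(2\gamma)^{q/2}\,\mathrm e^{-\gamma\|x\|^2}\prod_{a\in A}x_a$$
are orthonormal in $\mathcal H$ [24]. Here $x_a$ is the $a$-th coordinate of $x$. By the reproducing property, $\langle\phi(x),\psi_A\rangle=\psi_A(x)$.

**Lemma 3.** *Let $\mathcal A$ be a family of $L$ such sets, and suppose $\langle f,\psi_A\rangle=\xi_A\sqrt{n\mu_0/L}$ with $\xi\in\{\pm1\}^{\mathcal A}$. Suppose also that for every $v\in V_Z$, the vector $(\operatorname{sign}\langle v,\psi_A\rangle)_{A\in\mathcal A}$ differs from $\xi$ in at least $L/4$ places. Then (7) and (8) hold for $Z$.*

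*Proof.* Summing over each cube gives
$$f(x)=\frac nJ\,\mathrm e^{-\gamma r^2-\gamma\|x\|^2}\sum_j\epsilon_j\prod_{a=1}^q\sinh\Big(\frac{2\gamma r}{\sqrt q}\,v_{ja}^Tx\Big).$$
At a point of cube $j'$, all terms with $j\ne j'$ vanish by the orthogonality assumption. The remaining term is $\mu$ times the label, so $Gy=\mu y$.

For ridge regression this gives $\alpha^*=y/(\lambda+\mu)$. For SVM it gives $Qe=\mu e$, so the dual gradient at $Ce$ is $(C\mu-1)e\le0$. Thus $Ce$ is optimal and $w^*=Cf$. All dual optima have the same $w^*$, hence the same $e^T\alpha=Cn$, so this optimum is unique. In summary, for any signs $\epsilon_j$,
$$\alpha^*=\frac{y}{\lambda+\mu}\ \ \text{(ridge regression)},\qquad\alpha^*=Ce\ \ \text{(SVM)}.\tag{12}$$

Next, $\mu/\mu_0=(\sinh\theta/\theta)^q\le\exp(q\theta^2/6)\le\exp(2/3)<2$. Each coordinate with a wrong sign contributes at least $n\mu_0/L$ to $\|f-v\|^2$. With $E=G-\bar G$, Bessel's inequality gives
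$$y^TEy=\operatorname{dist}(f,V_Z)^2\ge n\mu_0/4\ge n\mu/8.$$
Since $\bar w\in V_Z$ and $w^*=Cf$, this proves (8).

For ridge regression, $y=(\bar G+\lambda I)\alpha^*+E\alpha^*$. Combining this with (11) for $V=V_Z$,
$$y^T(\bar\alpha-\alpha^*)=\alpha^{*T}E\alpha^*+\alpha^{*T}E(\bar G+\lambda I)^{-1}E\alpha^*\ge\frac{n\mu}{8(\lambda+\mu)^2}.$$
Dividing by $\|y\|=\sqrt n$ and using $\|\alpha^*\|=\sqrt n/(\lambda+\mu)$ proves (7). ∎

We verify the sign condition using two facts.

- *Warren's theorem* ([25], in the form of [11]). If $L\ge p$, then $L$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8\mathrm eDL/p)^p$ sign vectors in $\{-1,0,1\}^L$.
- *Hoeffding's inequality.* A uniform $\xi\in\{\pm1\}^L$ differs from a fixed vector of $\{-1,0,1\}^L$ in fewer than $L/4$ places with probability at most $\mathrm e^{-L/8}$.

### 7.7 Proof of Theorem 3

Take $q=s$ and all $\epsilon_j=1$. Split the coordinates into a first block of size $\lfloor d/2\rfloor$ and a second block of size $h=\lceil d/2\rceil$. Choose distinct $(s-1)$-element subsets $A_1,\dots,A_J$ of the first block.

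Let $v_{j1},\dots,v_{j,s-1}$ be the coordinate vectors indexed by $A_j$. Let $v_{js}$ be supported on the second block, with entries $\xi_{ja}/\sqrt h$ for signs $\xi_{ja}$ to be chosen. The orthogonality assumption holds because $A_j\setminus A_{j'}$ is nonempty for $j\ne j'$.

Let $\mathcal A$ consist of the $L=Jh$ sets $A_j\cup\{a\}$ with $a$ in the second block. The function $\psi_{A_j\cup\{a\}}$ vanishes on every cube except cube $j$. Summing over that cube gives
$$\langle f,\psi_{A_j\cup\{a\}}\rangle=\frac nJ\,\mathrm e^{-\gamma r^2}\theta^{s/2}\frac{\xi_{ja}}{\sqrt h}=\xi_{ja}\sqrt{n\mu_0/L}.$$

Now let $v=\sum_{b=1}^Nc_b\phi(z_b)$, with arbitrary coefficients and landmarks. Each $\langle v,\psi_A\rangle$ is a polynomial of degree $s+1$ in $p=N(d+1)$ variables, namely the numbers $c_b\mathrm e^{-\gamma\|z_b\|^2}$ and the coordinates of the $z_b$. These polynomials do not depend on $\xi$.

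Since $d+1\le3h$, we have $\rho:=L/p\ge40s$. For uniform $\xi$, the probability that some such $v$ has fewer than $L/4$ wrong signs is at most
$$\big(8\mathrm e(s+1)\rho\,\mathrm e^{-\rho/8}\big)^p\le\big(320\,\mathrm e\,s(s+1)\,\mathrm e^{-5s}\big)^p<1.$$
Here we used $s\ge2$ and the fact that $\rho\,\mathrm e^{-\rho/8}$ decreases for $\rho\ge8$. One choice of $\xi$ therefore satisfies the hypothesis of Lemma 3 for all sets of at most $N$ landmarks simultaneously. ∎

### 7.8 Proof of Theorem 4

Choose distinct $q$-element sets $A_1,\dots,A_J$, and let $v_{j1},\dots,v_{jq}$ be the coordinate vectors indexed by $A_j$. This fixes the samples. Draw the signs $\epsilon_j$ independently and uniformly, and take $\mathcal A=\{A_1,\dots,A_J\}$. The function $\psi_{A_j}$ vanishes on every cube except cube $j$, and
$$\langle f,\psi_{A_j}\rangle=\epsilon_j\sqrt{n\mu_0/J}.$$

By (12), the magnitudes $|\alpha_i^*|$ do not depend on $\epsilon$. The first group of landmarks of a conventional rule is therefore independent of $\epsilon$, and we condition on it. Under the map $v\mapsto(\langle v,\psi_{A_j}\rangle)_{j\le J}$, these landmarks span a fixed subspace $U\subseteq\mathbb R^J$ of dimension at most $N$.

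Each training sample maps to a multiple of one coordinate vector. Whichever $N$ samples are added, the image of $V_Z$ lies in $U+\mathbb R^I$ for some $I\subseteq\{1,\dots,J\}$ with $|I|=N$. By Warren's theorem with $D=1$ and $p=2N$, all these spaces together contain at most
$$\binom JN\Big(\frac{8\mathrm eJ}{2N}\Big)^{2N}\le(200\mathrm e)^N(800\mathrm e)^{2N}\le\mathrm e^{22N}$$
sign vectors. The sign condition of Lemma 3 thus fails with probability at most $\mathrm e^{22N}\mathrm e^{-J/8}=\mathrm e^{-3N}$.

This probability is over both $\epsilon$ and the randomness of the rule. By averaging, some fixed $\epsilon$ has failure probability at most $\mathrm e^{-3N}$ over the rule alone. Lemma 3 completes the proof. ∎
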